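# Sub-leading Errors in On-line Learning of Probability Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** On-line learning of a smooth probability distribution is analyzed rigorously in the continuum, for every smoothness $\alpha>D/2$. We construct an algorithm whose quadratic error is optimal up to $o(1/N)$ in its trade-off against the roughness of the target. For $\alpha\ge D$ we also find, and attain, the optimal term of the next order. We then allow arbitrary sequences of examples, and determine the smallest accumulated error up to $o(1)$. Both results involve the same mass, which fluctuations generate for the long-wavelength modes.

---

Field theory offers a way to learn a distribution without a parametric model. Bialek, Callan and Strong [1] treated the logarithm of the density as a fluctuating field, and let the data select the scale at which it is resolved.

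Aida [2] carried this picture over to on-line learning. He argued that an algorithm whose coupling runs with the number $N$ of examples has the quadratic error $V_pV_x/[(2\pi)^DN]$, where $V_pV_x$ is the volume of phase space. He found this optimal up to sub-leading order when the smoothness $\alpha$ equals the dimension $D$, and expected that higher orders could also be reached. That analysis is formal, needs independent examples, and gives an infinite error unless a cutoff is imposed.

What is the best error in the continuum beyond leading order, and what remains true when the examples are not random? We address these questions with two theorems, and compare them with earlier rigorous work at the end.

The examples $x_1,x_2,\dots$ lie on the torus $\mathbb R^D/\mathbb Z^D$, and $\alpha>D/2$ is real. A function $v$ has Fourier coefficients $v_p$, $p\in2\pi\mathbb Z^D$. Sums over $p$ omit $p=0$. Besides the $L^2$ norm $\|v\|$, we use
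$$|v|_\alpha^2=\sum_p|p|^{2\alpha}|v_p|^2,\qquad \|v\|_A=|v_0|+\sum_p|v_p| .$$
The Wiener norm $\|\cdot\|_A$ is submultiplicative, and Sobolev balls of mean-zero functions are compact in it. Young's inequality gives $\|vv'\|\le\|v\|_A\|v'\|$ and $|v^j|_\alpha\le j^{\alpha+1}\|v\|_A^{j-1}|v|_\alpha$.

Let $\mathcal Q(L)$ be the set of densities $Q=e^{-\phi}$ with $|\phi|_\alpha^2\le L$. We put
$$\gamma=\frac D{2\alpha},\qquad M=\frac{(1-\gamma)L}2 .$$
If $e^{-\hat\phi_n}$ is the hypothesis after $n$ examples and $Q^*=e^{-\phi^*}$ is the target, the error field is $\epsilon_n=\hat\phi_n-\phi^*$. For independent examples from $Q^*$, the quadratic error of Ref. [2] is $\mathcal E_N=E\int Q^*\epsilon_N^2$.

The momentum scale $\Lambda$ is fixed by
$$t_p=\min\{1,(|p|/\Lambda)^\alpha\},\quad w_p=1-t_p,\quad \sum_pw_pt_p=NL\Lambda^{-2\alpha}. \tag{1}$$
We define
$$d_N=\sum_pw_p,\qquad \Delta_N=\frac2{\Lambda^{\alpha}}\sum_{|p|<\Lambda}\Big(\sqrt{|p|^{2\alpha}+M}-|p|^\alpha\Big).$$
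Here $d_N\sim\frac{\alpha}{\alpha+D}V_pV_x/(2\pi)^D$, with $V_x=1$ and $V_p$ the volume of $|p|<\Lambda$. The correction $\Delta_N$ tends to zero. It is of order $\Lambda^{-\alpha}$, $\Lambda^{-D}\log\Lambda$ or $\Lambda^{D-2\alpha}$ according as $\alpha>D$, $\alpha=D$ or $\alpha<D$.

**Theorem 1.** *Fix $L'>L>0$, and let*
$$\mathcal V_N=\inf\ \sup_{Q^*\in\mathcal Q(L')}\Big[\mathcal E_N-\Lambda^{-2\alpha}\big(|\phi^*|_\alpha^2-L\big)\Big],$$
*where the infimum is over all estimators, batch ones included. Then*
$$N\mathcal V_N=\begin{cases}d_N-(1+o(1))\Delta_N,&\alpha\ge D,\\ d_N+O(\Delta_N),&D/2<\alpha<D.\end{cases} \tag{2}$$
*This is attained by an on-line algorithm that stores $O(\Lambda^D)$ running averages.*

In particular, $N\mathcal E_N$ is bounded by the right side of (2) throughout $\mathcal Q(L)$.

For arbitrary examples we evaluate the error field at the next example and accumulate it. The best guarantee of an on-line algorithm with normalized hypotheses is the minimax regret
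$$\mathcal R_N=\inf\ \sup_{x_1,\dots,x_N}\ \sup_{Q^*\in\mathcal Q(L)}\ \sum_{n=0}^{N-1}\epsilon_n(x_{n+1}).$$
For independent examples, the conditional mean of the $n$th term is the relative entropy $\int Q^*(\epsilon_n+e^{-\epsilon_n}-1)$. This is half the quadratic error to second order in $\epsilon_n$.

**Theorem 2.** *Let $\mathcal D(s)=\frac12\sum_p\log[1+N/(s|p|^{2\alpha})]$, and let $\tau$ minimize $\mathcal D(s)+sL/2$. For every $\alpha>D/2$,*
$$\mathcal R_N=\mathcal D(\tau)+\frac{\tau L}2-\frac12\sum_p\log\Big(1+\frac M{|p|^{2\alpha}}\Big)+\frac12\log\frac{2D}{2\alpha+D}+o(1). \tag{3}$$
*Moreover, one Bayesian algorithm that knows neither $N$ nor $L$ guarantees $\mathcal R_N+\frac12\log\tau+2\log\log\tau+O(1)$.*

For $D=\alpha=1$, the product formula for $\sinh$ turns (3) into
$$\mathcal R_N=\tfrac34(2NL)^{1/3}-\tfrac13\log(2NL)-\log\frac{\sinh(\sqrt L/4)}{\sqrt L/4}+\tfrac12\log\tfrac23+o(1).$$

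In the proofs we write $Q=Q_u=e^u/\int e^u$ with $\int u=0$, and $f=\log Q$. We put $K=\Lambda^D$ and $r=\Lambda/\log\Lambda$. By (1), $K/N\asymp\Lambda^{-2\alpha}$, so $K^2/N\asymp\Lambda^{D-2\alpha}$ decays as a power of $N$.

We call a quantity *negligible* if it is $o(\Delta_N)$ for $\alpha\ge D$, or $O(\Delta_N)$ for $\alpha<D$. Both $K^2/N$ and $\Lambda^{-\alpha}\sum_{r<|p|<2\Lambda}|p|^{-\alpha}$ are negligible. Passing from sums to integrals in (1), we find
$$c_*:=\int_{|\xi|<1}\Big(|\xi|^{2\alpha}-\tfrac34|\xi|^\alpha\Big)\frac{d^D\xi}{(2\pi)^D},\qquad Kc_*\sim-MN\Lambda^{-2\alpha}. \tag{4}$$

Let us construct the algorithm, first for targets with $\|u\|_A\le\delta$. Fix a small $\kappa>0$. The constants $m\ge2$, $M'$, $\eta<1/2$ and $\delta$ will be chosen in this order.

Let $\Pi$, $P$ and $\chi$ project on $|p|\le m\Lambda$, on $0<|p|\le r$ and on $|p|>(1+\eta)\Lambda$, respectively. Let $T$ be the multiplier with symbol $\tilde t_0=0$ and
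$$\tilde t_p^{\,2}=\min\{1,\Lambda^{-2\alpha}(|p|^{2\alpha}+\mu_p)\},\qquad \mu_p=\begin{cases}M-\kappa,&|p|\le r,\\-M',&|p|>r.\end{cases}$$
The $n$th example updates the state by $q\leftarrow q+(\Pi\delta_{x_n}-q)/n$. The hypothesis is proportional to $e^{\Phi(q)}$, where
$$\Phi(q)=\log q-q^{-1/2}\,\mathcal T\log q,\qquad \mathcal Ty=Ty+\tfrac12(Py)(\chi y). \tag{5}$$
If $\|q-1\|_A>1/2$, we output the uniform density instead. The factor $q^{-1/2}$ acts as a local bin size, and gives the exact identity
$$Q^{1/2}\big(\Phi(Q)-f\big)=-\mathcal Tf. \tag{6}$$

We will use the following observation repeatedly. Our functionals are built from products, integrals, power series and multipliers bounded by one. They are therefore holomorphic and bounded on a ball of the Wiener algebra, uniformly in $N$. By Cauchy's estimate and polarization, the symmetric Taylor coefficient of $u_{p_1}\cdots u_{p_j}$ is at most $C^j$. For a translation invariant functional, it vanishes unless $\sum p_i=0$. By the Cauchy–Schwarz inequality, the terms of degree at least three then sum to $O(\|u\|_A\|u\|^2)$.

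We first average over the noise. After $n\sim N$ examples, write $q=\Pi Q+z$ and
$$F(u,z)=\int Q\,\big(\Phi(\Pi Q+z)-f\big)^2 .$$
Expand a moment of $z$ according to which factors come from the same example. A group of one factor gives zero. A group of $b$ factors, summed in modulus over its momenta, gives $O(K^{b-1})$ because $\|Q\|_A$ is bounded. Hence
$$\sum_{p_1,\dots,p_j}|E\,z_{p_1}\cdots z_{p_j}|\le C_j(K/n)^{\lceil j/2\rceil}.$$
Also $E\|z\|_A^j\le C_j(K^2/n)^{j/2}$, which is below any given power of $1/N$ for large $j$. Thus we may ignore the event $\|z\|_A>1/8$, and Taylor's formula to high order gives
$$EF=F(u,0)+\frac KnG(u)+O(K^2/N^2). \tag{7}$$
Here $KG(u)$ is the quadratic part of $F(u,\cdot)$, contracted with $Q_{p+p'}-Q_pQ_{p'}$. The functional $G$ is bounded, holomorphic and translation invariant, so
$$G(u)=\frac1K\sum_p(1-\tilde t_p)^2+\sum_pa_p|u_p|^2+O(\|u\|_A\|u\|^2). \tag{8}$$
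The $a_p$ are bounded by a constant depending only on $m$ and $D$.

We need the limit of $a_p$ for $|p|\le r$. Take any sequence of such momenta, and let $u=s\sqrt2\cos(p\cdot x)$ with $s$ small and fixed. Then $(1-\Pi)Q$ and $\mathcal Tf$ tend to zero in the Wiener norm. Up to $o(1)$ in each coefficient, the quadratic part of $F$ is $\|\mathcal Az\|^2$, where
$$\mathcal Az=(Q^{1/2}-T-\tfrac12u\chi)(z/Q).$$
The covariance of $\sqrt n\,z$ is $\Pi Q\Pi$, up to a bounded operator of rank one. Therefore
$$KG(u)=\sum_k\|\mathcal A\Pi(Q^{1/2}e^{ik\cdot x})\|^2+o(K).$$

Functions of $u$ shift momenta by multiples of $p=o(\Lambda)$, with fixed, rapidly decreasing amplitudes. Each multiplier may thus be replaced by its symbol at $\xi=k/\Lambda$, away from the spheres where it jumps. With $t=\min(1,|\xi|^\alpha)$, dominated convergence gives
$$G(u)\to\int_{|\xi|<m}\frac{d^D\xi}{(2\pi)^D}\int\Big[1-Q^{-1/2}\big(t+\tfrac12u\,1_{|\xi|>1+\eta}\big)\Big]^2dx .$$
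The inner integral is $(1-t)^2+(t^2-\frac34t)s^2+O(s^3)$ for $|\xi|<1+\eta$, and $O(s^4)$ beyond. Comparing with (8) and letting $s\to0$, we obtain
$$a_p=c_*+O(\eta)+o(1)\quad\text{uniformly for }|p|\le r. \tag{9}$$

Next we estimate the bias $F(u,0)$. Let $h$ be the part of $u$ with momenta above $(1+\eta/2)\Lambda$, which we call high. For large $N$ the product $(Pu)(\chi u)$ has only high momenta, so
$$\|\mathcal Tf\|^2\le\|Tu\|^2+C\delta\|h\|^2 .$$

Consider the Taylor series of $F(u,0)-\int(\mathcal Tf)^2$. It starts at degree three, since $(1-T)\Pi=1-T$. By (6), a coefficient vanishes if $\sum|p_i|\le m\Lambda$, because $\Pi$ then acts as the identity on all partial sums of the momenta. The terms with at least two high momenta total at most $C\delta\|h\|^2$.

In every other term, momentum conservation forces the moduli of the remaining momenta to total more than $m\Lambda/2$. Each of them is at most $2\Lambda$, so concavity of the logarithm gives $\prod(1+|p_i|)\ge\Lambda^{m/4}$. For $\theta=(\alpha-D/2)/4$, the Cauchy–Schwarz inequality gives $\sum_p(1+|p|)^\theta|u_p|\le C\sqrt\delta$. For small $\delta$, these terms therefore total $O(\Lambda^{-\theta m/4})$. We choose $m$ to make this $O(N^{-2})$, and conclude that
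$$F(u,0)\le\|Tu\|^2+C\delta\|h\|^2+O(N^{-2}). \tag{10}$$

By (4) and (9), we can now choose $M'$ and $\eta$ so that $(K/n)a_p\le-\Lambda^{-2\alpha}(\mu_p+\kappa/2)$ for all $p$ and large $N$. At high momenta, the minimum in $\tilde t_p^{\,2}$ leaves a further margin $\eta'>0$. Thus
$$\|Tu\|^2+\frac Kn\sum_pa_p|u_p|^2\le\Lambda^{-2\alpha}\Big(|u|_\alpha^2-\frac\kappa2\|u\|^2\Big)-\eta'\|h\|^2 .$$
For small $\delta$, the negative terms absorb the $\delta$-dependent remainders in (8) and (10). Hence
$$EF\le\Lambda^{-2\alpha}|u|_\alpha^2+\frac1n\sum_p(1-\tilde t_p)^2+O(K^2/N^2). \tag{11}$$

Normalizing the hypothesis does not change this bound. For a bounded error $\epsilon=\Phi(q)-f$, it replaces $F$ by
$$\mathrm{Var}_Q\,\epsilon+\Big(\log\int Qe^{\epsilon-\int Q\epsilon}\Big)^2\le F+CF^2 .$$
On our ball $\Phi$ is Lipschitz in $L^2$, so $EF^2\le CF(u,0)^2+CE\|z\|^4=O(K^2/N^2)$.

Up to negligible terms,
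$$\sum(1-\tilde t_p)^2\le\sum w_p^2-(1-\kappa/M)\Delta_N .$$
Since $NL\Lambda^{-2\alpha}+\sum w_p^2=d_N$, inequality (11) is the upper bound in (2), apart from $\kappa\Delta_N/M$.

Targets far from uniform turn out to be easier. The map from $u$ to the Fourier coefficients of $Q_u$ is continuous and injective on the compact set $|u|_\alpha^2\le L'$. For any fixed $\delta'\le\delta/4$, finitely many averages over the first $\lceil\log^2N\rceil$ examples therefore select, from a fixed finite set, a field $v$ with $\|v-u\|_A\le\delta'$. By Hoeffding's inequality, the failure probability is $O(e^{-c\log^2N})$. Discarding these examples has a negligible cost.

If $\|v\|_A\le\delta/2$, we use (5). Otherwise $\|u\|_A\ge\delta/4$. Compactness and strict concavity then give $\int Q^\gamma\le1-2\beta$ for a fixed $\beta>0$.

Given $\delta_1>0$, we truncate $v$ at a large fixed momentum and take $\delta'$ small. This gives a smooth $u^0$ with $\|u-u^0\|_A\le\delta_1$ and $|u-u^0|_\alpha\le|u|_\alpha+\delta_1$. Put $Q^0=Q_{u^0}$. The function $H=Q/Q^0-1$ satisfies $\|H\|_\infty\le3\delta_1$ and $|H|_\alpha\le|u|_\alpha+C\delta_1$.

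Let $\psi_k$ be the nonconstant eigenfunctions of $(-\nabla^2)^\alpha\psi=\lambda Q^0\psi$, orthonormal in $L^2(Q^0)$. Weyl's law for elliptic operators [3] states that
$$\#\{\lambda_k\le s^{2\alpha}\}\sim(2\pi)^{-D}\,\mathrm{vol}\{|\xi|\le s\}\int(Q^0)^\gamma .$$
We keep running averages $\bar\psi_k$ of the $O(K)$ functions with $w_k'=1-\Lambda^{-\alpha}\sqrt{\lambda_k}>0$, and set $\hat H=\sum w'_k\bar\psi_k\psi_k$. Then
$$E\int Q^0(\hat H-H)^2\le\Lambda^{-2\alpha}|H|_\alpha^2+\frac{1+3\delta_1}n\sum w_k'^2,$$
and $\sum w_k'^2\sim\int(Q^0)^\gamma\sum w_p^2$.

We clip $\hat H$ to $[-3\delta_1,3\delta_1]$ and normalize $Q^0(1+\hat H)$. Its quadratic error is at most $1+C\delta_1$ times the bound above. For small $\delta_1$, this is below $\Lambda^{-2\alpha}|u|_\alpha^2+(1-\beta)N^{-1}\sum w_p^2$, which is better than required. When $\alpha\ge D$, we finally let $\kappa\to0$ slowly with $N$. The upper bound in Theorem 1 follows.

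The final time need not be known. At time $\lceil2^{aj}\rceil$ we can start a copy of the averages that serves all $N\in[2^j,2^{j+1})$. The storage at time $n$ is then $O(n^{D/[a(2\alpha+D)]})$, and the unused examples add $O(N^a\Lambda^{-2\alpha})$ to $N\mathcal E_N$. The choice $a=1/2$ gives $d_N+o(1)$ with sublinear storage. Any $a\le D/(2\alpha+D)$ retains the full accuracy of (2).

We now prove that no estimator does better. We use the van Trees method [4], with a prior whose short-distance fluctuations are modulated by its long-wavelength part.

Put $\bar t_p=\Lambda^{-\alpha}(|p|^{2\alpha}+M)^{1/2}$ for $|p|\le r$, and $\bar t_p=t_p$ otherwise. Put $\bar w_p=1-\bar t_p$. Let $\bar T$ and $\bar W$ be the corresponding multipliers, both zero on constants. Let $v$ and $h$ be independent Gaussian fields on $0<|p|\le r$ and $r<|p|<\Lambda$, with mode variances $\sigma_p^2=\bar w_p/(N\bar t_p)$.

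For a small fixed $\eta$, let $B$ and $\Gamma$ have the symbols
$$b=\frac{1-2w}{4w},\qquad c=\frac14\qquad\text{on }\eta<|p|/\Lambda<1-\eta,$$
and zero elsewhere. The prior is the law of $u=v+h+vBh$.

Write $\sigma^2=Ev(x)^2$. Then $K\sigma^2=O(\Delta_N)$, while $K\,Eh(x)^2$ is negligible. The mean of $\|v+h\|_A$ decays as a power of $N$. Hence $\|u\|_A\to0$ in all moments, and each exponential moment is bounded for large $N$. When bounding remainders, we separate such factors by Hölder's inequality and the equivalence of moments of Gaussian polynomials.

The variable $|v+h|_\alpha^2$ is a weighted chi-square with mean at most $L$ and weights $O(1/K)$. Also $|vBh|_\alpha\le C\|v\|_A|h|_\alpha$. Thus $Q_u\in\mathcal Q(L')$, except with probability smaller than any power of $1/N$. We may clip the estimator $\hat f$ to a bounded range containing all values of $f$ on this class. Then $\mathcal V_N$ is bounded below by the prior average of the bracket that defines it, up to $O(N^{-2})$.

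Let $e_k$ be a real Fourier basis of the modes used. Let $s_k$ be the derivative of the joint log-density of prior and examples along the $k$th coordinate of $v+h$. The derivative of $u$ along this coordinate is $Je_k$, with $J=1+vB+(Bh)P$. Define
$$\mathcal C=\bar W+v\Gamma,\qquad S=\frac1N\sum_ks_k\,\mathcal Ce_k .$$
The function $\mathcal Ce_k$ has mean zero and does not depend on the $k$th coordinate. Integration by parts therefore gives
$$NE\int(\hat f-f)S=E\sum_k\langle Je_k,\mathcal Ce_k\rangle .$$

The prior scores contribute $-S_0$ to $S$, where $S_0=\bar T(v+h)+v\Gamma'h$ and $\Gamma'$ has symbol $ct/w$. The likelihood scores are conditionally centered. From $Q(\hat f-f)^2\ge2(\hat f-f)S-S^2/Q$ we obtain
$$NE\mathcal E_N\ge2E\sum_k\langle Je_k,\mathcal Ce_k\rangle-E\iint\frac{Q(x')}{Q(x)}\mathcal K(x,x')^2-NE\int\frac{S_0^2}Q, \tag{12}$$
where $\mathcal K$ is the kernel of $\mathcal CJ^*$. Up to negligible errors, we claim that
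$$\begin{aligned}
E\sum_k\langle Je_k,\mathcal Ce_k\rangle&=\sum\bar w+\sigma^2\sum bc,\\
E\iint\frac{Q(x')}{Q(x)}\mathcal K^2&=\sum\bar w^2+\sigma^2\sum\big[(c+wb)^2+2wbc\big],\\
NE\int S_0^2/Q&=\sum\bar w\bar t+\sigma^2\sum\big[wt-2ct+c^2t/w\big],\\
N\Lambda^{-2\alpha}E|u|_\alpha^2&=N\Lambda^{-2\alpha}\sum|p|^{2\alpha}\sigma_p^2+\sigma^2\sum wtb^2 ,
\end{aligned} \tag{13}$$
with all sums over $0<|p|<\Lambda$.

The first line is exact. In the others, multiplication by $v$ shifts momenta by $o(\Lambda)$, which changes each sum multiplying $\sigma^2$ by $o(K)$. This proves the fourth line.

For the second line, write $\mathcal K=\bar W+\mathcal K_1$, with
$$\mathcal K_1=v\Gamma+\bar WBv+v\Gamma Bv+\bar WP(Bh).$$
The last term is odd in $h$, and its mean squared Hilbert–Schmidt norm is $O(K^2/N)$. The other terms give the stated value for $E\iint\mathcal K^2$, and show that $E\|\mathcal K_1\|_{HS}^2=O(\Delta_N)$.

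To restore the weight, put $y=u(x')-u(x)$. The kernel of $\bar W$ is symmetric, so
$$\Big|\iint(e^y-1)\mathcal K^2\Big|\le Ce^{2\|u\|_\infty}\big(\|y\bar W\|_{HS}^2+\|y\bar W\|_{HS}\|\mathcal K_1\|_{HS}+\|u\|_\infty\|\mathcal K_1\|_{HS}^2\big).$$
This has a negligible mean, because
$$E\|y\bar W\|_{HS}^2\le o(K)\sigma^2+CK\,E\|h+vBh\|^2 .$$

For the third line, expand $1/Q=1-u+\frac12(u^2+\|u\|^2)+\cdots$. Since $NES_0^2=O(K)$, the remainder is negligible. By Wick's rule, the three displayed orders give $\sum\bar w\bar t+\sigma^2\sum c^2t/w$, $-2\sigma^2\sum ct$ and $\sigma^2\sum wt$. Each remaining pairing is negligible for one of the following reasons:

- It contains $E[v\bar Tv]=o(\sigma^2)$, and contributes $o(K)\sigma^2$.
- It is bounded by $CK\,Eh(x)^2$ or by $CK\sigma^4$.
- It pairs $u$ with $S_0$ twice, and contributes $O(K^2/N)$.

This establishes (13).

We insert (13) into (12) and subtract the fourth line. Each mode contributes to the coefficient of $\sigma^2$ the amount
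$$-c^2/w+2(1-2w)bc-wb^2+2ct-wt .$$
With our choice of $b$ and $c$, this equals $t^2-\frac34t$ on their support. By (4), the total is $-N\Lambda^{-2\alpha}(M+O(\eta)+o(1))\sigma^2$.

This is the mass term already included in $\bar t_p^{\,2}$. Everything therefore combines into $\sum(\bar w-\bar w\bar t)=\sum\bar w^2$. Up to negligible terms,
$$N\mathcal V_N\ge NL\Lambda^{-2\alpha}+\sum\bar w_p^2-C\eta\Delta_N=d_N-(1+C\eta)\Delta_N .$$
Letting $\eta\to0$ completes the proof of Theorem 1.

We turn to arbitrary examples. Let $\ell(u)=\sum_{i\le N}\log Q_u(x_i)$. Shtarkov's theorem [5] states that
$$e^{\mathcal R_N}=\int\max_{|u|_\alpha^2\le L}e^{\ell(u)}\,dx_1\cdots dx_N .$$
The optimum is attained by predicting with the conditional densities of the normalized integrand.

Put $\omega_p=N/(N+\tau|p|^{2\alpha})$. The definition of $\tau$ gives $\sum\omega_p=\tau L$, and hence $\tau\asymp K$. Passing to integrals, we find
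$$\sum\omega_p^2\sim2M\tau,\qquad\sum\omega_p(1-\omega_p)\sim\gamma L\tau . \tag{14}$$

We first replace the constraint by a penalty. For a symbol $\rho_p\asymp\tau|p|^{2\alpha}$, let $g(\rho)$ be the maximum of the strictly concave function $\ell(u)-\frac12\langle u,\rho u\rangle$, and let $\hat u$ be the maximizer. Put
$$\Sigma(\rho)=\int e^{g(\rho)}dx_1\cdots dx_N,\qquad \mathcal D(\rho)=\tfrac12\sum\log(1+N/\rho_p).$$
We write the argument as $s$ when $\rho_p=s|p|^{2\alpha}$.

Let $E_\rho$ refer to the centered Gaussian field with covariance $\rho^{-1}$. The Bayesian density of the examples is $I_\rho=E_\rho e^\ell$. Shifting the field by $\hat u$ removes the linear term, and gives exactly
$$I_\rho=e^{g(\rho)}Z(\hat u),\qquad Z(u)=E_\rho e^{-U(\zeta)}, \tag{15}$$
where
$$U(\zeta)=N\Big[\log\int Q_ue^\zeta-\int Q_u\zeta\Big]\ge0 .$$

Apply Gibbs' variational inequality with the centered Gaussian trial field of covariance $(\rho+N)^{-1}$, as in Ref. [6]. By Jensen's inequality and stationarity, the mean of $U$ is at most $\frac12\sum N/(N+\rho_p)$. The relative entropy of the trial field is $\mathcal D(\rho)$ minus this same sum. Hence, for every $u$,
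$$e^{-\mathcal D(\rho)}\le Z(u)\le1,\qquad \Sigma(\rho)\le e^{\mathcal D(\rho)}. \tag{16}$$

Now let $s/\tau\to1$. We claim that, uniformly when $|u|_\alpha$ and $s\|u\|^2$ are bounded,
$$\log Z(u)=-\mathcal D(s)+\tfrac12Ms\|u\|^2+o(1). \tag{17}$$
For such $u$, interpolation gives $\|u\|_A\to0$.

Let $\nu$ be the centered Gaussian law with Cameron–Martin norm $|y|_\nu^2=s|y|_\alpha^2+N\,\mathrm{Var}_Qy$. Put $V(\zeta)=U(\zeta)-\frac N2\mathrm{Var}_Q\zeta$. Then
$$Z(u)=e^{-\mathcal D(s)}\det(1+X)^{-1/2}E_\nu e^{-V},\qquad X=\Omega^{1/2}(H-H\otimes H)\Omega^{1/2}.$$
Here $H=Q-1$, and $\Omega$ has symbol $N/(N+s|p|^{2\alpha})$ on mean-zero functions.

Since $\int H=0$, we have $\mathrm{tr}X=O(\|H\|^2)$. Also $\|X\|_{\rm op}\to0$, and
$$\mathrm{tr}X^2=\sum_k|H_k|^2\sum_p\Omega_p\Omega_{p+k}+o(1)=2Ms\|u\|^2+o(1).$$
In the last step, momenta $|k|>r$ contribute $O(Kr^{-2\alpha})=o(1)$, and (14) applies to the others. To prove (17), it remains to show that $\log E_\nu e^{-V}\to0$.

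For small $\theta>0$, the field $(-\nabla^2)^{\theta/2}\zeta$ has variance at most $C\Lambda^{2\theta}K/N\le N^{-1/2-\theta}$ under $\nu$. Gaussian moments and the Sobolev embedding then show that
$$\|\zeta\|_\infty\le N^{-(1+\theta)/4},$$
outside an event of probability smaller than any power of $1/N$. On the good event, $V$ is an odd cubic plus $O(N\|\zeta\|_\infty^4)=o(1)$. Everywhere, $|V|\le CN(1+\|\zeta\|_\infty^2)$. Thus $E_\nu V\to0$, and Jensen's inequality gives $\log E_\nu e^{-V}\ge-o(1)$.

For the converse we use Talagrand's inequality [7]. It states that the squared transport distance between any law and $\nu$, measured in $|\cdot|_\nu$, is at most twice their relative entropy. Applied to the law proportional to $e^{-V}\nu$, it gives the dual form [8]
$$-\log E_\nu e^{-V}\ge E_\nu\inf_y\Psi(y),$$
where
$$\Psi(y)=V(\zeta+y)+\tfrac12|y|_\nu^2=U(\zeta+y)-\tfrac N2\mathrm{Var}_Q\zeta-N\,\mathrm{Cov}_Q(\zeta,y)+\tfrac s2|y|_\alpha^2 .$$
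The function $\Psi$ is convex. It is always at least $-CN^2\|\zeta\|^2$, which disposes of the bad event.

On the good event, its gradient at zero has dual norm at most $C\sqrt N\|\zeta\|_\infty^2=o(1)$. Since $\|y\|_\infty^2\le C(K/N)|y|_\nu^2$, its Hessian is bounded below by a positive constant on $|y|_\nu\le1$. Convexity now gives $\inf\Psi\ge V(\zeta)-o(1)$. This proves (17).

To apply (17), we draw $u$ from the Gaussian prior and the examples from $Q_u$, so that the examples have density $I_s$. We write $O_P$ and $o_P$ for orders in probability.

We have $g(s/2)-g(s)\ge s|\hat u|_\alpha^2/4$ and $I_s\le e^{g(s)}$. By (16),
$$E\,e^{s|\hat u|_\alpha^2/4}\le\Sigma(s/2)\le e^{CK}.$$
Hence $|\hat u|_\alpha$ is bounded in probability, and so are $\|\hat u\|_\infty$ and $\|u\|_\infty$.

Given the examples, $u-\hat u$ has density $e^{-U}/Z(\hat u)$ relative to the prior. Positivity of relative entropy bounds the conditional mean of $U$ by $-\log Z(\hat u)\le CK$. For bounded fields, $U(\zeta)$ is at least a constant times $N\|\zeta\|^2$. Therefore
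$$s\|u-\hat u\|^2=O_P(K^2/N)=o_P(1).$$

The law of $s\|u\|^2$ is a fixed weighted chi-square. By (15), $\Sigma(s)=E[1/Z(\hat u)]$. Using (16), (17) and bounded convergence, we obtain
$$\Sigma(s)e^{-\mathcal D(s)}\to E\,e^{-Ms\|u\|^2/2}=\prod_p\big(1+M/|p|^{2\alpha}\big)^{-1/2}. \tag{18}$$

It remains to restore the constraint. Let $E_*$ refer to the density $e^{g(\tau)}/\Sigma(\tau)$. By (16) and (18), this density is at most $CI_\tau$. Thus $|\hat u|_\alpha=O_P(1)$ and $\|\hat u\|_\infty=o_P(1)$ hold under it as well.

Define the convex function
$$Y(y)=g(\tau+y\sqrt\tau)-g(\tau)+y\sqrt\tau L/2 .$$
Lagrange duality gives
$$e^{\mathcal R_N}=e^{\tau L/2}\,\Sigma(\tau)\,E_*e^{\inf Y},\qquad\inf Y\le0. \tag{19}$$

Write $\hat u_s$ for the maximizer at $s$, and $A=(-\nabla^2)^\alpha$. The stationarity equation and concavity of $\ell$ yield
$$g''(s)=\big\langle A\hat u_s,(sA+N\,\mathrm{Cov}_{Q_{\hat u_s}})^{-1}A\hat u_s\big\rangle,\qquad |\hat u_s-\hat u_\tau|_\alpha\le\frac{|s-\tau|}s|\hat u_\tau|_\alpha .$$
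Uniformly for bounded $y$, it follows that $Y''(y)=\mathcal J+o_P(1)$, where
$$\mathcal J=\sum|p|^{2\alpha}(1-\omega_p)|\hat u_{\tau,p}|^2 .$$

To evaluate $\mathcal J$, take $\rho_p=\tau|p|^{2\alpha}[1+\kappa(1-\omega_p)]$ with $\kappa$ small and of either sign. Then $g(\rho)\ge g(\tau)-\kappa\tau\mathcal J/2$. By (16) and (18),
$$E_*e^{-\kappa\tau\mathcal J/2}\le Ce^{\mathcal D(\rho)-\mathcal D(\tau)}\le C\exp\Big[-\frac\kappa2\sum\omega_p(1-\omega_p)+C\kappa^2K\Big].$$
Markov's inequality and (14) give $\mathcal J\to\gamma L$ in probability. Hence, locally uniformly,
$$Y(y)=yY'(0)+\tfrac12\gamma Ly^2+o_P(1).$$

On the other hand, (14) gives $\tau\mathcal D''(\tau)\to M+\gamma L$. By (18),
$$E_*e^{Y(y)}\to e^{(M+\gamma L)y^2/2}.$$
Convexity gives $yY'(0)\le Y(y)$ and $2Y(y)\le Y(2y)$, so the exponentials involved are uniformly integrable. Thus $E_*e^{yY'(0)}\to e^{My^2/2}$, and $Y'(0)$ is asymptotically normal with mean zero and variance $M$.

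By convexity again, $\inf Y=-Y'(0)^2/(2\gamma L)+o_P(1)$. Therefore
$$E_*e^{\inf Y}\to\Big(1+\frac M{\gamma L}\Big)^{-1/2}=\Big(\frac{2D}{2\alpha+D}\Big)^{1/2}.$$
Together with (18) and (19), this proves (3).

For the last assertion of Theorem 2, we mix the Gaussian priors with $s=j^2$, using weights proportional to $1/[j\log^2(j+1)]$. By (15) and (16), the prior with parameter $s$ guarantees $\mathcal D(s)+sL/2$. Some $j^2$ lies within $O(\sqrt\tau)$ of $\tau$, and there this guarantee is $\mathcal R_N+O(1)$. The weight of that prior costs $\frac12\log\tau+2\log\log\tau+O(1)$, which completes the proof.

We close by placing these results among earlier ones. The local bin size and the functional $\int Q^\gamma$ come from Refs. [1,2]. Expanding the one-loop term as
$$\frac{\tau L}{2\gamma}\int Q^\gamma=\frac{\tau L}{2\gamma}-\frac12M\tau\|u\|^2+\cdots$$
produces exactly the mass in (17). The same mass governs Theorem 1 through (4). Aida's counter term thus has a precise meaning in both problems.

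The weights $w_p$ and the leading term $d_N/N$ are due to Pinsker [9], for Gaussian white noise. They carry over to the unweighted $L^2$ error of densities [10]. The sharpest published remainder known to us is Allard's [11], for white noise on a ball, and amounts to about $(K\log K)^{1/2}$ degrees of freedom. In white noise, the trade-off of Theorem 1 is solved exactly by Pinsker's linear filter. The term $\Delta_N$ is therefore an effect of the nonlinearity of the density model.

Regret expansions up to $o(1)$ are classical for finite-dimensional families [12]. For infinite-dimensional classes such as ours, the rigorous results known to us give the rate of growth up to constant or logarithmic factors [13], and Ref. [14] gives a field theoretical heuristic for random examples. To our knowledge, even the leading constant in (3) is new for this class.

Some questions remain. The lower bound of Theorem 1 concerns the trade-off $\mathcal V_N$, so it does not fix the $1/N$ coefficient of the minimax error on $\mathcal Q(L)$ itself. For $\alpha<D$, we have not determined the coefficient of the correction in (2). Our algorithm (5) uses $\alpha$, $L$ and $L'$, and differs from the recursion of Ref. [2], whose rigorous analysis we leave open. We also make no claim about the computational cost of the algorithms in Theorem 2.

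---

[1] W. Bialek, C. G. Callan and S. P. Strong, Phys. Rev. Lett. **77**, 4693 (1996).

[2] T. Aida, Phys. Rev. Lett. **83**, 3554 (1999); arXiv:cond-mat/9911474.

[3] L. Hörmander, Acta Math. **121**, 193 (1968).

[4] R. D. Gill and B. Y. Levit, Bernoulli **1**, 59 (1995).

[5] Yu. M. Shtarkov, Probl. Inf. Transm. **23**, 175 (1987).

[6] M. W. Seeger, S. M. Kakade and D. P. Foster, IEEE Trans. Inf. Theory **54**, 2376 (2008).

[7] M. Talagrand, Geom. Funct. Anal. **6**, 587 (1996).

[8] S. G. Bobkov and F. Götze, J. Funct. Anal. **163**, 1 (1999).

[9] M. S. Pinsker, Probl. Inf. Transm. **16**, 120 (1980).

[10] S. Yu. Efromovich and M. S. Pinsker, Probl. Inf. Transm. **18**, 175 (1982); C. Dalelane, arXiv:math/0504383; S. Efromovich, Ann. Statist. **36**, 1127 (2008).

[11] T. Allard, arXiv:2510.22441.

[12] J. Rissanen, IEEE Trans. Inf. Theory **42**, 40 (1996); Q. Xie and A. R. Barron, *ibid.* **46**, 431 (2000).

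[13] N. Cesa-Bianchi and G. Lugosi, Mach. Learn. **43**, 247 (2001); B. Bilodeau, D. J. Foster and D. M. Roy, arXiv:2007.01160; J. Mourtada, arXiv:2303.07279.

[14] W. Bialek, I. Nemenman and N. Tishby, Neural Comput. **13**, 2409 (2001).
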